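# The Dimensionality of Mixed Ancestral Graphs: Uniform Bounds and Their Limits

Claude

*Autonomous unpublished manuscript*

We begin with the graphical notions, using Figure 1 as an example. A **mixed graph** $G$ has vertices $X_1,\dots,X_k$, and directed edges $X_i\to X_j$ and bi-directed edges $X_i\leftrightarrow X_j$ between distinct vertices. It may have directed cycles, and a pair of vertices may be joined by more than one edge. If $X_i\to X_j$, then $X_i$ is a **parent** of $X_j$. If $X_i\leftrightarrow X_j$, the two vertices are **spouses**. The **ancestors** of a vertex are the vertex itself and the vertices with a directed path to it. A **district** is a connected component of the bi-directed part of $G$.

```
U ---> A ---> B
       ^      ^
       |      |
       +-> C <+
```

Figure 1. The edges are $U\to A$, $A\to B$, $A\leftrightarrow C$ and $C\leftrightarrow B$.

$G$ is **ancestral** if it has no directed cycle and no vertex is an ancestor of one of its spouses. A path is **inducing** if each inner vertex meets two arrowheads on the path and is an ancestor of an endpoint. A **MAG** is an ancestral graph in which no inducing path joins two non-adjacent vertices.

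Call an edge $X_i\to X_j$ **returning** if $X_i$ has an ancestor in the district of $X_j$. In that case we also call the district of $X_j$ returning. DAGs and bi-directed graphs have no returning edges. Neither do graphs whose districts can be ordered so that every directed edge runs from an earlier district to a later one, such as those of seemingly unrelated regressions.

Let $\nu$ be the number of non-adjacent pairs. Let $\nu^+$ be the number of pairs joined neither by a bi-directed edge nor by a non-returning directed edge. In an ancestral graph, $\nu^+$ is $\nu$ plus the number of returning edges. Figure 1 is a MAG with districts $\{U\}$ and $\{A,B,C\}$. Its only returning edge is $A\to B$, so $\nu=2$ and $\nu^+=3$.

A **linear parameterization** $\theta=(\Lambda,\Omega)$ of $G$ is a system of equations

$$X_j=\sum_{i:\,X_i\to X_j}\lambda_{ij}X_i+\varepsilon_j$$

with $I-\Lambda$ invertible. The errors are jointly normal with mean zero and positive definite covariance matrix $\Omega$, and only the errors of spouses may be correlated. The **model** $\mathcal M(G)$ is the set of resulting covariance matrices $\Sigma$. Each variable is a linear combination of the errors of its ancestors. Hence in an ancestral graph $\varepsilon_j$ is uncorrelated with the parents of $X_j$, and $\theta$ is recovered from $\Sigma$ by regression.

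For ancestral $G$, let $R_D$ be the correlation matrix of the errors in the district $D$, and put

$$\kappa=\kappa(\Sigma)=\max_{D\text{ returning}}\frac{\lambda_{\max}(R_D)}{\lambda_{\min}(R_D)},$$

with $\kappa=1$ if no district is returning.

Let $S$ be the matrix of sample second moments of $n\ge k$ independent observations from $N(0,\Sigma)$. The **deviance** of a family $\mathcal F$ of covariance matrices is the likelihood ratio statistic

$$\mathrm{Dev}(\mathcal F)=n\inf_{\Sigma'\in\mathcal F}\big\{\operatorname{tr}(\Sigma'^{-1}S)-k-\log\det(\Sigma'^{-1}S)\big\}.$$

We write $\mathrm{Dev}$ for $\mathrm{Dev}(\mathcal M(G))$.

Spirtes, Richardson and Meek (1997, Theorem 6) proved that the model of a MAG is a locally parameterized curved exponential family of dimension $k(k+1)/2-\nu$. Richardson and Spirtes (2002) allowed undirected edges as well. Drton, Foygel and Sullivant (2011) found all mixed graphs whose parameterization is injective, and Shpitser, Evans and Richardson (2018) used such graphs to parameterize Gaussian nested Markov models. Améndola et al. (2020) extended the dimension count, though not the smoothness, to all graphs with at most one edge per pair. Evans and Richardson (2014) treated discrete variables.

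These smoothness results are qualitative. They imply that $\mathrm{Dev}$ tends in law to $\chi^2_\nu$ at each fixed $\Sigma$ in the model of a MAG. They do not say how large a neighborhood of $\Sigma$ is nearly flat, or whether the limit is uniform over the model. We answer both questions.

- The model of an ancestral graph can be straightened, with explicit derivative bounds, on a ball of radius proportional to $1/\kappa$ in the Fisher norm. The constants do not depend on the graph, the number of variables, or the edge coefficients. The $\chi^2_\nu$ approximation holds whenever $\kappa^2k^4/n\to0$. If no edge is returning, both statements are uniform over the whole model (Theorem 5).
- The dependence on $\kappa$ is sharp for a MAG with five vertices (Theorem 1). Any MAG with a returning edge acquires unbounded curvature when a suitable vertex is given one new parent (Theorem 2).
- For every mixed graph, cyclic or not, critical values from $\chi^2_{\nu^+}$ are asymptotically valid uniformly over the model, provided $k^4/n\to0$ (Theorem 4).
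- The count $\nu$ does not have this property, even for MAGs. There are MAGs with $\nu=3m$ and $\nu^+=m^2+3m$ whose deviance, along a sequence of points of the model, is asymptotically at least $\chi^2_{m^2+2m}$ (Theorem 3).

We do not claim that the power of $k$ is optimal. Nor do we classify the individual MAGs that have bounded curvature despite a returning edge.

Several ideas used below are borrowed. Statistical curvature is due to Efron (1975), and Andrews and Mikusheva (2016) used curvature bounds to obtain uniformly valid tests. We measure curvature by the ratio in the criterion of Federer (1959) for positive reach. The comparison of a deviance with a squared distance goes back to Chernoff (1954). Lemma 3 rests on the factorization over districts of Tian and Pearl (2002). Our examples exploit, in a limit, the singularity created by imposing a marginal and a conditional independence on one pair (Drton and Sullivant 2007). Evans (2020) studies a related problem, the local geometry of two different MAG models where they meet.

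We now choose coordinates adapted to a fixed parameterization $\theta$ with covariance matrix $\Sigma$. Let $\mathcal E$ be the space of linear combinations of $X_1,\dots,X_k$, with the inner product $\langle x,y\rangle=\operatorname{cov}_\Sigma(x,y)$. The errors $\varepsilon_j=X_j-\sum_i\lambda_{ij}X_i$ form a basis. The errors in a district $D$ span a subspace $\mathcal E_D$, and these subspaces are mutually orthogonal. Let $\pi_D$ be the orthogonal projection on $\mathcal E_D$.

For an operator $L$ on $\mathcal E$, write $L^T$ for its adjoint, $|L|$ for its Frobenius norm and $\|L\|$ for its operator norm. Distances between operators use the Frobenius norm. Write $x\otimes y$ for the operator $v\mapsto\langle y,v\rangle x$, and put $x\circ y=x\otimes y+y\otimes x$.

We identify any covariance matrix $\Sigma'$ with the self-adjoint operator $H$ defined by

$$\operatorname{cov}'(x,y)=\langle x,(I+H)y\rangle,$$

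where $\operatorname{cov}'$ is covariance under $\Sigma'$. In a suitable orthonormal basis $H=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I$. Thus $\Sigma$ corresponds to $0$, and $|H|/\sqrt2$ is the Fisher norm of $\Sigma'-\Sigma$ at $\Sigma$. Define the following linear spaces.

- $\mathcal L$ consists of the operators $L$ such that each $L\varepsilon_j$ is a linear combination of parents of $X_j$.
- $\mathcal L_0$ is the subspace of $\mathcal L$ in which only parents along non-returning edges are used.
- $\mathcal W$ consists of the self-adjoint $W$ with $\langle\varepsilon_i,W\varepsilon_j\rangle=0$ whenever $X_i$ and $X_j$ are distinct and not spouses.
- $\mathcal T=\{L+L^T+W:L\in\mathcal L,\ W\in\mathcal W\}$.

A pair $(L,W)\in\mathcal L\times\mathcal W$ is **admissible** if $I-L$ is invertible and $I+W$ is positive definite.

**Lemma 1:** The parameterizations $\theta'$ of $G$ correspond one-to-one to the admissible pairs. The errors of $\theta'$ are $\varepsilon_j'=(I-L)\varepsilon_j$, and its covariance matrix $H$ satisfies

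$$(I-L)^T(I+H)(I-L)=I+W.\tag{1}$$

Equivalently, with $t=L+L^T+W$,

$$(I-L)^TH(I-L)=t-L^TL.\tag{2}$$

Moreover $L\in\mathcal L_0$ exactly when $\theta'$ and $\theta$ agree on the returning edges.

**Proof.** Set $L\varepsilon_j=\sum_i(\lambda'_{ij}-\lambda_{ij})X_i$ and $\langle\varepsilon_i,W\varepsilon_j\rangle=\Omega'_{ij}-\Omega_{ij}$. Then $\varepsilon'_j=(I-L)\varepsilon_j$. So $I-L$ is invertible exactly when $I-\Lambda'$ is, and $I+W$ is positive definite exactly when $\Omega'$ is. Equation (1) says that $\operatorname{cov}'(\varepsilon_i',\varepsilon_j')=\Omega'_{ij}$. Subtracting $(I-L)^T(I-L)$ gives (2). The last claim follows from the definition of $L$. ∴

For any $(L,W)\in\mathcal L\times\mathcal W$ and small $s$, the pair $(sL,sW)$ is admissible and gives $H=st+O(s^2)$. So $\mathcal T$ is the image of the derivative of the parameterization. For ancestral $G$, define the **curvature** of the model at $\Sigma$ by

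$$b(\Sigma)=\sup\left\{\frac{\operatorname{dist}(H,\mathcal T)}{|H|^2}:H\in\mathcal M(G),\ H\ne0\right\}.$$

The supremum runs over the entire model. The lower bounds in Theorems 1 and 2 will use only points arbitrarily near $\Sigma$.

Let $\Delta$ be the operator corresponding to $S$, and put $Z=\sqrt{n/2}\,\Delta$. In an orthonormal basis the law of $Z$ does not depend on $\Sigma$, and $E|Z|^2=k(k+1)/2$. We use the following published fact. If $k^3/n\to0$, the total variation distance between the law of $Z$ and the standard normal law on the symmetric matrices, with the Frobenius inner product, tends to zero (Jiang and Li 2015; Bubeck et al. 2016).

**Lemma 2:** Let $\mathcal F$ be any family of positive definite covariance matrices that contains $\Sigma$. If $|\Delta|$ is below an absolute constant, then

$$\sqrt{\mathrm{Dev}(\mathcal F)}=\sqrt{n/2}\,\operatorname{dist}(\Delta,\mathcal F)+O\big(|Z|^2/\sqrt n\big),$$

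with an absolute implied constant.

**Proof.** Put $\eta=|\Delta|$ and $\phi(x)=x-\log(1+x)$. We have $x^2/4\le\phi(x)\le x^2$ for $|x|\le1/2$, and $\phi(x)\ge1/16$ elsewhere on its domain. The deviance is $n\inf_{H\in\mathcal F}f(H)$, where

$$f(H)=\operatorname{tr}\phi(Q),\qquad Q=(I+H)^{-1/2}(\Delta-H)(I+H)^{-1/2}.$$

Since $f(0)\le\eta^2$, only points with $f(H)\le\eta^2$ matter. For small $\eta$ these have $|Q|\le2\eta$. Then $(1-2\eta)(I+H)\preceq I+\Delta$, so $\|I+H\|\le2$. It follows that $|\Delta-H|\le4\eta$ and $|H|\le5\eta$.

The infimum defining $\operatorname{dist}(\Delta,\mathcal F)$ can also be restricted to $|H|\le5\eta$, because $0\in\mathcal F$. On this ball $|Q|=|\Delta-H|(1+O(\eta))$ and $2f(H)=|Q|^2(1+O(\eta))$. Hence $\sqrt{2f(H)}=|\Delta-H|+O(\eta^2)$. Take infima and multiply by $\sqrt{n/2}$. ∴

The next three theorems show what a uniform version of the dimension theorem has to allow for.

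**Theorem 1:** Let $G$ have vertices $A,B_1,B_2,C_1,C_2$ and edges $A\to B_i$, $A\leftrightarrow C_i$ and $B_i\leftrightarrow C_i$ for $i=1,2$. Then $G$ is a MAG with $\nu=4$, and:

1. There are $\Sigma\in\mathcal M(G)$ with $\kappa$ arbitrarily large and $b(\Sigma)\ge\kappa/12$.
2. For every $c>0$ there is a sequence $\Sigma_n\in\mathcal M(G)$, with $\kappa(\Sigma_n)\le c\sqrt n$ for large $n$, along which $\mathrm{Dev}$ does not tend in law to $\chi^2_4$.

**Proof.** $G$ is ancestral. Only $A$ can be an inner vertex of an inducing path, and $C_1\leftrightarrow A\leftrightarrow C_2$ is not inducing. So $G$ is a MAG. It has one district, which is returning.

For $\delta>0$, take $\Lambda=0$ and

$$A=\alpha,\qquad C_i=\xi_i,\qquad B_i=\xi_i+\delta w_i,$$

where $\alpha,\xi_1,\xi_2,w_1,w_2$ are orthonormal. Then $\kappa=(1+\sqrt{1+\delta^2})^2/\delta^2$, so $\kappa\delta^2\to4$ as $\delta\to0$. The elements of $\mathcal L$ are

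$$L=\delta^{-1}\alpha\otimes(\mu_1w_1+\mu_2w_2),\qquad \mu_1,\mu_2\in\mathbb R,$$

and they satisfy $L^2=0$.

$\mathcal T$ consists of all self-adjoint $t$ whose block between the planes $\operatorname{span}(\xi_1,w_1)$ and $\operatorname{span}(\xi_2,w_2)$ is zero. Indeed, that block vanishes for $L+L^T$ and for every element of $\mathcal W$. Conversely, given such a $t$, the choice $\mu_i=\langle\alpha,tB_i\rangle$ makes $W=t-L-L^T$ an element of $\mathcal W$.

The operators $w_i\otimes w_i$ also lie in $\mathcal W$. Add $\delta^{-2}\sum_i\mu_i^2\,w_i\otimes w_i$ to $W$. By (2), the model then contains

$$H=(I+L)^T\Big(t-\frac{\mu_1\mu_2}{\delta^2}\,w_1\circ w_2\Big)(I+L)\tag{3}$$

whenever $I+H$ is positive definite. Let $e=w_1\circ w_2/\sqrt2$, a unit vector orthogonal to $\mathcal T$.

To prove 1, take $t=s\,\alpha\circ(\xi_1+\xi_2)$, so that $\mu_1=\mu_2=s$. Then $\langle w_1,Hw_2\rangle=-s^2/\delta^2$, and $|H|^2=4s^2(1+o(1))$ as $s\to0$. Therefore $b(\Sigma)\ge\sqrt2/(4\delta^2)$, which exceeds $\kappa/12$ for small $\delta$.

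To prove 2, fix $0<\gamma<c/4$ and let $\delta^{-2}=\gamma\sqrt n$. Then $\kappa/\sqrt n\to4\gamma$. For $\tau\in\mathcal T$, let $x_i$ be its coordinate along the unit vector $\alpha\circ\xi_i/\sqrt2$, and take $t=\sqrt{2/n}\,\tau$ in (3). Uniformly for bounded $\tau$ we have $\sqrt n\,\mu_i\to x_i$ and $L\to0$. Hence

$$\sqrt{n/2}\,H\to\tau-\gamma x_1x_2\,e.$$

Let $z_1,z_2,y$ be the coordinates of $Z$ along $\alpha\circ\xi_1/\sqrt2$, $\alpha\circ\xi_2/\sqrt2$ and $e$. Let $q$ be the sum of squares of its other three coordinates in $\mathcal T^\perp$. Choose $\tau$ to be the projection of $Z$ on $\mathcal T$, except that $x_1=z_1-\gamma yz_2$ and $x_2=z_2-\gamma yz_1$. Lemma 2 gives $\mathrm{Dev}\le F(Z)+o_P(1)$, where

$$F=q+\gamma^2y^2(z_1^2+z_2^2)+(y+\gamma x_1x_2)^2.$$

This is a polynomial in $\gamma$ and $Z$. For standard normal $Z$,

$$EF=3+2\gamma^2+(1+\gamma^2-4\gamma^2)+O(\gamma^3)=4-\gamma^2+O(\gamma^3).$$

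Take $\gamma$ so small that $EF<4$. Then $P(F\ge x)<P(\chi_4^2\ge x)$ for some $x$, while $\limsup_nP(\mathrm{Dev}\ge x)\le P(F\ge x)$. ∴

For a vertex $A$ of a MAG $G$, let $G^A$ be obtained by adding a new vertex $U$ and the single edge $U\to A$. This is again a MAG. A new inducing path between non-adjacent vertices would have to run from $U$ to some $X_j$. Its last inner vertex would be an ancestor of $X_j$ and would receive an arrowhead from $X_j$, which is impossible in an ancestral graph.

**Theorem 2:** If a MAG $G$ has a returning edge, then for some vertex $A$ the curvature $b$ is unbounded on $\mathcal M(G^A)$.

**Proof.** Let $X_p\to B$ be returning, and let $A$ be an ancestor of $X_p$ in the district of $B$. Choose a path $A\leftrightarrow C_1\leftrightarrow\dots\leftrightarrow C_r=B$. Since $G$ is ancestral, $r\ge2$. For $0<\delta\le1$ and orthonormal $\xi_1,\dots,\xi_{r-1},w$, take the errors of $C_1,\dots,C_r$ to be

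$$\xi_1,\quad \xi_2-\xi_1,\quad\dots,\quad\xi_{r-1}-\xi_{r-2},\quad\delta w-\xi_{r-1}.$$

Only consecutive ones are correlated, and their sum is $\delta w$. Take the other errors of $G^A$ to be orthonormal and orthogonal to these.

If $X_p=A$, set all coefficients to zero and put $g=X_p$. Otherwise choose a directed path from $A$ to $X_p$. Give its first edge the coefficient $1/\delta$ and its remaining edges the coefficient $1$, set all other coefficients to zero, and put $g=\delta X_p$. In both cases $g=\varepsilon_A+\delta g_0$ with $|g_0|\le2k$.

Put $\xi=\sum_i\xi_i$ and

$$L=\varepsilon_U\otimes\varepsilon_A+\delta^{-1}g\otimes w,\qquad W=-\varepsilon_A\circ(\xi+w/\delta).$$

$L$ sends $\varepsilon_A$ to $U$, sends $\varepsilon_B$ to $g$, and annihilates the other errors. So $L\in\mathcal L$. The vector $\xi+w/\delta$ is orthogonal to every error except that of $C_1$, so $W\in\mathcal W$. The terms of order $1/\delta$ cancel in

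$$t=L+L^T+W=\varepsilon_U\circ\varepsilon_A+g_0\circ w-\varepsilon_A\circ\xi.$$

Thus $t\neq0$, and $|t|$ is bounded independently of $\delta$. The pair $(sL,sW)$ gives a point $H_s=st+O(s^2)$ of the model.

The functional $H\mapsto\langle\varepsilon_U,Hw\rangle$ has norm at most one. It vanishes on $\mathcal T$, because $U$ has no parents and no spouses, and at the base point it is uncorrelated with all parents of the $C_i$.

We evaluate this functional at $H_s$. There $\varepsilon'_U=\varepsilon_U$ and $\delta w=\sum_i\varepsilon'_{C_i}+sg$. The edge $U\to A$ has coefficient $s$, and the directed paths from $A$ to $X_p$ are unchanged, so $\operatorname{cov}'(U,g)=s$. Hence $\langle\varepsilon_U,H_sw\rangle=s^2/\delta$. Letting $s\to0$ gives $b(\Sigma)\ge1/(\delta|t|^2)$, which is unbounded as $\delta\to0$. ∴

**Theorem 3:** For all $m,l\ge1$ there is a MAG with $m+3l+1$ vertices, $\nu=m+2l$ and $\nu^+=ml+m+2l$, and a sequence $\Sigma_n$ in its model, such that for every $x$,

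$$\liminf_{n\to\infty}P_{\Sigma_n}(\mathrm{Dev}>x)\ge P(\chi^2_{\nu^+-l}>x).$$

**Proof.** Take vertices $A_1,\dots,A_m$, a vertex $C_0$, and vertices $B_i,C_i,Y_i$ for $1\le i\le l$. Leave the pairs $\{A_s,C_0\}$, $\{C_i,Y_i\}$ and $\{B_i,Y_i\}$ non-adjacent. Put $A_s\to B_i$ for all $s$ and $i$, and join every other pair by a bi-directed edge.

The graph is ancestral. If an inducing path had inner vertices, they would all be among the $A_s$, and one endpoint would be some $B_i$. The inner vertex next to $B_i$ would then meet the tail of an edge, which is not allowed. So the graph is a MAG. All $ml$ directed edges are returning, because $A_s\leftrightarrow C_1\leftrightarrow B_i$. This gives the stated counts.

Let $A_1,\dots,A_m$, $C_l$, and $Y_i,v_i,w_i$ for $1\le i\le l$ be an orthonormal basis, and define

$$C_{i-1}=C_i-Y_i+\delta v_i,\qquad B_i=C_i+\delta w_i,\qquad 0<\delta\le1.$$

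All pairs other than spouses are uncorrelated. So this defines a point $\Sigma$ of the model, with $\Lambda=0$.

Consider any point $H$ of the model with $|H|\le1/2$. Implied constants below depend only on $m$ and $l$. For $u\in\mathcal E$ let

$$h(u)=\operatorname{cov}'(\mathbf A,\mathbf A)^{-1/2}\operatorname{cov}'(\mathbf A,u)\in\mathbb R^m,\qquad \mathbf A=(A_1,\dots,A_m).$$

This is linear in $u$. The error $\varepsilon'_{B_i}$ is the residual of $B_i$ on $\mathbf A$, and every other variable equals its error. So the missing edges give

$$h(C_0)=0,\qquad \operatorname{cov}'(C_i,Y_i)=0,\qquad \operatorname{cov}'(B_i,Y_i)=h(B_i)\cdot h(Y_i).$$

Since $B_i=C_i+\delta w_i$, the last two equations imply $h(C_i)\cdot h(Y_i)=O(\delta)$. The recursion for $C_{i-1}$ then yields

$$|h(C_{i-1})|^2=|h(C_i)|^2+|h(Y_i)|^2+O(\delta).$$

Summing over $i$, we obtain

$$|h(C_l)|^2+\sum_{i=1}^l|h(Y_i)|^2=O(\delta).$$

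Hence the $m(l+1)$ entries of $H$ between $\mathbf A$ and $C_l,Y_1,\dots,Y_l$ are $O(\sqrt\delta)$. The equations $\operatorname{cov}'(C_i,Y_i)=0$ also give

$$\Big\langle C_l-\sum_{j>i}Y_j,\ HY_i\Big\rangle=O(\delta),\qquad 1\le i\le l.$$

In the chosen basis these $m(l+1)+l$ linear functionals do not depend on $\delta$. They are linearly independent, since the first $m(l+1)$ are distinct entries and only the $i$th of the remaining functionals involves the entry $(C_l,Y_i)$. Thus $H$ lies within $O(\sqrt\delta)$ of a fixed subspace $\mathcal V$ of codimension $ml+m+l=\nu^+-l$.

Take $\delta=n^{-2}$. With probability tending to one, only points with $|H|\le1/2$ affect the distance from $\Delta$ to the model. Lemma 2 then gives $\sqrt{\mathrm{Dev}}\ge\operatorname{dist}(Z,\mathcal V)-o_P(1)$. Finally, $\operatorname{dist}(Z,\mathcal V)^2$ tends in law to $\chi^2_{\nu^+-l}$. ∴

With $l=m$, the usual test has $3m$ degrees of freedom, while the statistic is asymptotically at least $\chi^2_{m^2+2m}$. So at any fixed nominal level, the limiting worst-case probability of rejecting the true model tends to one as $m$ grows. With $l=1$, the lower bound has $\nu^+-1$ degrees of freedom.

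We turn to the upper bounds. By (2), the non-linearity of the model is controlled by $L$, so the task is to bound $L$ in terms of $H$. Every $W\in\mathcal W$ maps each $\mathcal E_D$ to itself. Let $W_D$ be its restriction to $\mathcal E_D$, and let $H_D$ be the restriction of $\pi_DH$. For an admissible pair put

$$J_D=\operatorname{tr}H_D-\log\det(I+W_D).$$

**Lemma 3:** Let $\theta'$ be a parameterization of a mixed graph $G$ with $\|H\|\le1/2$.

1. If $L\in\mathcal L_0$, or if $G$ has no directed cycle, then $\sum_DJ_D\le|H|^2$.
2. If $\theta'$ and $\theta$ agree on all returning edges into $D$, then $J_D\ge\frac12|L\pi_D|^2$.
3. If $G$ has no directed cycle, then $J_D\ge0$ for every $D$.

**Proof.** First we show 1. The determinant of $I-\Lambda$ involves only the coefficients of edges on directed cycles, and every such edge is returning. Under either hypothesis, therefore,

$$\det(I-L)=\det(I-\Lambda')/\det(I-\Lambda)=1.$$

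By (1), $\det(I+W)=\det(I+H)$. Hence $\sum_DJ_D=\operatorname{tr}H-\log\det(I+H)\le|H|^2$.

Next we show 2. Let $e\in\mathcal E_D$. Then $Le$ is a combination of variables with no ancestor in $D$, and hence of errors $\varepsilon_i'$ outside $D$. On the other hand, $(I-L)e$ is a combination of errors $\varepsilon'_i$ inside $D$. So these two vectors are uncorrelated under $\Sigma'$, and by (1),

$$\langle e,(I+H)e\rangle=\langle e,(I+W)e\rangle+\langle Le,(I+H)Le\rangle.$$

Summing over an orthonormal basis of $\mathcal E_D$ gives $\operatorname{tr}H_D\ge\operatorname{tr}W_D+\frac12|L\pi_D|^2$. Since $\operatorname{tr}W_D\ge\log\det(I+W_D)$, the claim follows.

Finally we show 3. Each $\varepsilon_j$ equals $\varepsilon'_j$ plus a combination of the errors $\varepsilon_i'$ of the other ancestors of $X_j$. In a topological order, the vector of errors in $D$ therefore has the form $\varepsilon_D=N\varepsilon_D'+\zeta$. Here $N$ is triangular with unit diagonal, and $\zeta$ involves only errors $\varepsilon'_i$ outside $D$. Consequently

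$$\operatorname{cov}'(\varepsilon_D,\varepsilon_D)\succeq N\Omega'_{DD}N^T.$$

Taking determinants and dividing by $\det\Omega_{DD}$ gives $\det(I+H_D)\ge\det(I+W_D)$. Thus $J_D\ge\operatorname{tr}H_D-\log\det(I+H_D)\ge0$. ∴

**Lemma 4:** Let $(L,W)$ be admissible, with $\|H\|\le1/2$. If $L\in\mathcal L_0$, then $|L|^2\le2|H|^2$. If $G$ is ancestral, then $|L|^2\le6\kappa|H|^2$.

**Proof.** We have $|L|^2=\sum_D|L\pi_D|^2$, so the first claim follows from parts 1 and 2 of Lemma 3.

Suppose $G$ is ancestral. By the three parts of Lemma 3, the non-returning districts contribute at most $2|H|^2$ to this sum. To treat the others, let $u=L\varepsilon_j$, which is a combination of parents of $X_j$. It is uncorrelated with $\varepsilon_j$ under $\Sigma$, and with $\varepsilon_j-u$ under $\Sigma'$. Hence

$$\tfrac12|u|^2\le\langle u,(I+H)u\rangle=\langle u,(I+H)\varepsilon_j\rangle=\langle u,H\varepsilon_j\rangle,$$

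and so $|L\varepsilon_j|\le2|H\varepsilon_j|$.

Let $N:\mathbb R^D\to\mathcal E_D$ send the standard basis to the vectors $\varepsilon_j/|\varepsilon_j|$. Then $N^TN=R_D$, and

$$\lambda_{\min}(R_D)\,|L\pi_D|^2\le|LN|^2\le4|HN|^2\le4\lambda_{\max}(R_D)\,|H\pi_D|^2.$$

The returning districts therefore contribute at most $4\kappa|H|^2$. Since $\kappa\ge1$, the second claim follows. ∴

The following definition is a quantitative form of local parameterization. For $K\ge1$, call a family $\mathcal F$ **$K$-regular at $\Sigma\in\mathcal F$, of codimension $c$**, if there is a subspace $\mathcal V$ of codimension $c$ in the self-adjoint operators with two properties.

**(R1)** Every $H\in\mathcal F$ satisfies $\operatorname{dist}(H,\mathcal V)\le24K|H|^2$.

**(R2)** There is an analytic diffeomorphism $\Psi$ from the ball $|x|<1/(600K)$ of self-adjoint operators onto an open set containing the ball $|H|<1/(1200K)$. It fixes $0$, its derivative at $0$ is the identity, and its second derivative has norm at most $42K$ everywhere. A point $H$ of the smaller ball lies in $\mathcal F$ if and only if $\Psi^{-1}(H)\in\mathcal V$.

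Suppose that $\mathcal F$ is regular of codimension $c$ at each of its points, with $K$ allowed to vary. The passage from covariance matrices to natural parameters is a diffeomorphism. So (R2) supplies, near each point, coordinates on the natural parameter space in which $\mathcal F$ is the zero set of $c$ coordinates. By Kass and Vos (1997, Theorem 4.2.1), $\mathcal F$ is then a locally parameterized curved exponential family of dimension $k(k+1)/2-c$.

**Lemma 5:** Let $\mathcal L'$ be a subspace of $\mathcal L$, and let $\mathcal F$ be the family given by the admissible pairs in $\mathcal L'\times\mathcal W$. Let $K\ge1$, and suppose that $|L|^2\le6K|H|^2$ for each such pair with $\|H\|\le1/2$. Then $\mathcal F$ is $K$-regular at $\Sigma$, of codimension $k(k+1)/2-\dim\mathcal L'-\dim\mathcal W$, with $\mathcal V=\{L+L^T+W:L\in\mathcal L',\,W\in\mathcal W\}$.

**Proof.** Put $\beta=6K$ and $\rho=1/(100\beta)$. Applying the hypothesis to $(sL,sW)$ and letting $s\to0$ gives

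$$|L|^2\le\beta|t|^2,\qquad t=L+L^T+W.\tag{4}$$

So the map $(L,W)\mapsto t$ is injective. This gives the codimension of $\mathcal V$, and makes $L=L(t)$ a linear function of $t\in\mathcal V$.

Let $H\in\mathcal F$. If $\|H\|\le1/2$, then (2) and the hypothesis give

$$|t-H|=|L^T(I+H)L-L^TH-HL|\le\big(\tfrac32\beta+2\sqrt\beta\big)|H|^2\le4\beta|H|^2.\tag{5}$$

Otherwise $\operatorname{dist}(H,\mathcal V)\le|H|\le2|H|^2$. This proves (R1).

For $t\in\mathcal V$ with $|t|<\rho$, define

$$\Phi(t)=\Gamma^TQ\,\Gamma,\qquad \Gamma=(I-L(t))^{-1},\qquad Q=t-L(t)^TL(t).$$

By (4), $|L(t)|\le1/100$. So $\Phi$ is analytic, and $\|\Gamma\|\le a$, where $a=100/99$. Let dots denote derivatives along a unit vector of $\mathcal V$. Using (4) again,

$$\|\dot\Gamma\|\le a^2\sqrt\beta,\quad\|\ddot\Gamma\|\le2a^3\beta,\quad|Q|\le1.01\rho,\quad|\dot Q|\le1.02,\quad|\ddot Q|\le2\beta.$$

The product rule now gives

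$$|\ddot\Phi|\le2a^2\beta+4.08\,a^3\sqrt\beta+6.06\,a^4\beta\rho\le7\beta.$$

The norm of a symmetric bilinear map on a Euclidean space is attained on the diagonal. So the second derivative of $\Phi$ has norm at most $7\beta=42K$. Also $\Phi(t)=t+O(|t|^2)$.

For $x=t+y$ with $t\in\mathcal V$, $y\in\mathcal V^\perp$ and $|x|<\rho$, put $\Psi(x)=\Phi(t)+y$. The map $x\mapsto\Psi(x)-x$ has Lipschitz constant at most $7\beta\rho=0.07$. Therefore $\Psi$ is an analytic diffeomorphism onto an open set. For $|H|<\rho/2$, the map $x\mapsto H+x-\Psi(x)$ is a contraction of the closed ball of radius $3\rho/4$ into itself. So $H$ lies in the image of $\Psi$.

It remains to identify $\mathcal F$ in the ball $|H|<\rho/2$. If $H\in\mathcal F$, then (5) gives $|t|<\rho$, and (2) gives $H=\Psi(t)$. Conversely, suppose $H=\Psi(t)$ with $t\in\mathcal V$. Then (2) holds, and hence so does (1). Since $I-L$ is invertible and $I+H$ is positive definite, the pair $(L,W)$ is admissible. So $H\in\mathcal F$, which proves (R2). ∴

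**Lemma 6:** Let $\mathcal F$ be $K$-regular at the true covariance matrix $\Sigma$, of codimension $c\ge1$. Here $k$, $\mathcal F$, $\Sigma$, $K$ and $c$ may all depend on $n$. If $K^2k^4/n\to0$, then

$$\sup_x\big|P(\mathrm{Dev}(\mathcal F)\le x)-P(\chi_c^2\le x)\big|\to0.$$

**Proof.** We have $|Z|^2=O_P(k^2)$, so $K|\Delta|\to0$ in probability. In computing $\operatorname{dist}(\Delta,\mathcal F)$, only points with $|H|\le2|\Delta|$ matter. So (R1) gives

$$\operatorname{dist}(\Delta,\mathcal F)\ge\operatorname{dist}(\Delta,\mathcal V)-96K|\Delta|^2.$$

Let $t$ be the projection of $\Delta$ on $\mathcal V$. When $K|\Delta|$ is small, (R2) gives $|\Psi(t)-t|\le21K|\Delta|^2$ and $\Psi(t)\in\mathcal F$. Hence

$$\operatorname{dist}(\Delta,\mathcal F)\le\operatorname{dist}(\Delta,\mathcal V)+21K|\Delta|^2.$$

By Lemma 2,

$$\sqrt{\mathrm{Dev}(\mathcal F)}=\operatorname{dist}(Z,\mathcal V)+O_P(Kk^2/\sqrt n)=\operatorname{dist}(Z,\mathcal V)+o_P(1).$$

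Since $k^3/n\to0$, the total variation distance between the law of $\operatorname{dist}(Z,\mathcal V)$ and that of $\sqrt{\chi_c^2}$ tends to zero. The latter has density at most one for every $c\ge1$. So the $o_P(1)$ term changes the distribution function by $o(1)$, uniformly in its argument. ∴

For a parameterization $\theta$ of a mixed graph $G$, let $\mathcal M_\theta$ be the set of covariance matrices of the parameterizations that agree with $\theta$ on all returning edges. The model $\mathcal M(G)$ need not be smooth, but it is the union of these subfamilies.

**Theorem 4:** Let $G$ be any mixed graph.

1. Every $\mathcal M_\theta$ is $1$-regular at each of its points, and is a locally parameterized curved exponential family of dimension $k(k+1)/2-\nu^+$.
2. Along any sequence of mixed graphs with $\nu^+\ge1$ and $k^4/n\to0$,

$$\limsup_{n\to\infty}\ \sup_{\Sigma\in\mathcal M(G)}\ \sup_x\ \big\{P_\Sigma(\mathrm{Dev}>x)-P(\chi^2_{\nu^+}>x)\big\}\le0.$$

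**Proof.** Any point of $\mathcal M_\theta$ has a parameterization $\theta'$ with $\mathcal M_{\theta'}=\mathcal M_\theta$, so it suffices to work at $\theta$. By Lemmas 1 and 4, Lemma 5 applies with $\mathcal L'=\mathcal L_0$ and $K=1$. The dimension of $\mathcal L_0$ is the number of non-returning directed edges. The dimension of $\mathcal W$ is $k$ plus the number of bi-directed edges. A non-returning directed edge is the only edge between its endpoints, so the codimension is $\nu^+$. This proves 1.

For 2, take any sequence of points of the models, with parameterizations $\theta_n$. Then $\mathrm{Dev}\le\mathrm{Dev}(\mathcal M_{\theta_n})$, and Lemma 6 applies to the right-hand side. ∴

The critical values in part 2 depend only on the graph, so the test needs no knowledge of the returning coefficients. By Theorem 3 with $l=1$, the number $\nu^+$ cannot in general be lowered by more than one.

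**Theorem 5:** Let $G$ be a MAG, or more generally an ancestral graph, with $k$ vertices and $\nu$ non-adjacent pairs.

1. At every $\Sigma\in\mathcal M(G)$, the model is $\kappa(\Sigma)$-regular of codimension $\nu$. In particular it is a locally parameterized curved exponential family of dimension $k(k+1)/2-\nu$, and $b(\Sigma)\le24\,\kappa(\Sigma)$.
2. Along any sequence of such graphs with $\nu\ge1$, and of points $\Sigma$ of their models with $\kappa(\Sigma)^2k^4/n\to0$,

$$\sup_x\big|P_\Sigma(\mathrm{Dev}\le x)-P(\chi^2_\nu\le x)\big|\to0.$$

3. If $G$ has no returning edge, then its model is $1$-regular everywhere. For such graphs the convergence in 2 is uniform over the whole model whenever $k^4/n\to0$.
4. A MAG $G$ has no returning edge if and only if $b$ is bounded on $\mathcal M(G^A)$ for every vertex $A$.

**Proof.** By Lemmas 1 and 4, Lemma 5 applies with $\mathcal L'=\mathcal L$ and $K=\kappa(\Sigma)$. It gives $\mathcal F=\mathcal M(G)$ and $\mathcal V=\mathcal T$. An ancestral graph has at most one edge between any two vertices, so

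$$\dim\mathcal L+\dim\mathcal W=k+\binom k2-\nu.$$

This proves 1, and Lemma 6 then gives 2. If there is no returning edge, then $\kappa=1$ everywhere. Since the sequence of points in 2 is then arbitrary, 3 follows.

Finally, suppose $G$ has no returning edge. Then neither does $G^A$, because the new vertex is its own only ancestor and forms a district by itself. So $b\le24$ on $\mathcal M(G^A)$. The converse is Theorem 2. ∴
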